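# On Semidefinite Programs in a Fixed Number of Variables That Require Arbitrarily Large Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear matrix inequality of order $n$ in $m$ variables. For $m=2$ it is known that, with auxiliary variables, its solution set can be described by blocks of order two, whatever $n$ may be. We show that in general no bound depending only on $m$ exists. For $m=980$ and infinitely many $n$, we construct an inequality such that every lifted semidefinite description of its solution set has a block of order at least $\sqrt n/36$, however many blocks and auxiliary variables it uses. We also show that no fixed family of convex constraints, definable in an o-minimal structure, can describe all linear matrix inequalities in 980 variables. Both results survive the addition of definable, differentiable, strictly satisfiable concave constraints, provided the lifted set projects exactly onto the solution set.

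## 1 Introduction

Consider a *semidefinite program* (SDP) in inequality form:

$$\begin{array}{ll}\text{maximize} & c^Tx\\ \text{subject to} & A(x)=A_0+x_1A_1+\cdots+x_mA_m\succeq0.\end{array}\tag{1}$$

The $A_j$ are symmetric matrices of order $n$. Vanderbei and Benson [16] turn (1) into a convex nonlinear program (NLP) by requiring the pivots $d_1,\dots,d_n$ in the $LDL^T$ factorization of $A(x)$ to be nonnegative. The pivot $d_j$ is a concave function of the leading $j\times j$ block. These functions become more complicated as $j$ grows, and in [16] they had to be added to the modeling language by the user.

We ask whether such complicated functions are needed when the number of variables is fixed. If auxiliary variables are free, can every problem (1) be written with pivots, or other convex constraints, whose complexity depends on $m$ alone? We show that it cannot, already for $m=980$.

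1. For infinitely many $n$ there is an explicit, strictly feasible problem (1) whose feasible set has no description by semidefinite blocks, or pivots, of order less than $\sqrt n/36$ (Theorem 4).
2. For every family of convex sets that is definable in an o-minimal structure, there is a strictly feasible problem (1) whose feasible set has no description by constraints from that family (Theorem 5). One such family consists of all convex sets given by formulas of a fixed length in $+$, $\times$, $\exp$ and arbitrary real constants.

Both statements concern descriptions of the whole feasible set by a linear projection. They do not restrict approximations.

Section 2 defines the formulations that we allow. Section 3 studies a singular matrix of cubic forms, from which Section 4 builds the SDP. Section 5 derives an obstruction that every definable formulation must meet. We apply it to small blocks in Section 6, to definable families in Section 7, and to smooth constraints in Section 8. Section 9 compares the argument with earlier ones.

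The least block order needed to describe a convex set was named its *semidefinite extension degree* by Averkov [1]. Fawzi [6] showed that the $3\times3$ semidefinite cone cannot be described by blocks of order two. Averkov [1] and Saunderson [11] extended this to larger blocks and to other cones. Their lower bounds rest on neighborliness and never exceed the dimension of the cone being described. In the other direction, Scheiderer [13] proved that blocks of order two suffice for every closed convex semialgebraic set in the plane, and blocks of order $1+\lfloor m/2\rfloor$ suffice for closed convex hulls of semialgebraic curves in $\mathbb R^m$ [2, 14]. Some convex semialgebraic sets have no semidefinite description at all [12]. To our knowledge, it was not known whether the extension degree, when finite, is bounded in terms of the dimension.

## 2 Formulations of a Convex Set

A *formulation* of a closed convex set $S\subseteq\mathbb R^m$ is a set

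$$\Omega=\{\xi=(x,u)\in E_0:\ \ell_i(\xi)\in C_i,\ i=1,\dots,r\}\tag{2}$$

whose projection onto the $x$-variables has closure $S$. Here $E_0$ is an affine subspace, the $\ell_i$ are affine maps, and the $C_i$ are convex sets. The formulation is *exact* if the projection equals $S$. We put no bound on $r$, on the number of auxiliary variables $u$, or on the real coefficients.

### 2.1 Small Blocks—Pivots of Bounded Order

A formulation has *order at most $k$* if each $C_i$ is a positive semidefinite cone of order at most $k$.

This covers pivot constraints. Suppose $C_i$ consists of the $j\times j$ matrices with $d_1,\dots,d_{j-1}>0$ and $d_j\ge0$. Replacing $C_i$ by the semidefinite cone does not change the closure of $\Omega$, because the open segment from a new feasible point to an old one lies in the old set.

### 2.2 Built-in Functions—Libraries

Fix an o-minimal expansion of the real field. Examples are the semialgebraic sets and the sets definable using $+$, $\times$ and $\exp$ [17]. A *library* is a family of convex sets $C_\lambda\subseteq\mathbb R^{k_0}$, indexed by a real vector $\lambda$, such that $\{(\lambda,y):y\in C_\lambda\}$ is definable. A formulation is *over the library* if every $C_i$ belongs to it.

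A finite union of libraries is a library, after padding with unused coordinates. Thus one library can contain the half-line, the exponential cone, the three-dimensional power cones with all real exponents, and all convex semialgebraic sets of any fixed description size.

We use the following standard facts [5, Chapters 3, 4, 6 and 7].

- A definable family of nonempty sets has a definable selection.
- For each finite $j$, a definable set is a union of cells in a finite $C^j$ cell decomposition. In particular, a definable map on an open box is $C^j$ on a smaller open box.
- Dimension is preserved by definable bijections and is not increased by projections.

### 2.3 Differentiable Constraints—Smooth NLP

A *smooth constraint* has $\ell_i$ equal to the identity and $C_i=\{\xi\in O:h(\xi)\ge0\}$. Here $O$ is open and convex, and $h:O\to\mathbb R$ is concave, differentiable and definable. We also require $h>0$ at some point of $\Omega$. The function $h$ may involve all of the variables, and its complexity is unrestricted.

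## 3 A Singular Matrix of Cubic Forms.

For $q=(a,b,c)\in\mathbb R^3$, put

$$\Lambda(q)=\begin{bmatrix}c&b&a&0\\0&c&b&a\end{bmatrix}$$

and

$$P(q)=\begin{bmatrix}
2a^3&-a^2b&a(b^2-2ac)&3abc-b^3\\
-a^2b&2a^2c&-abc&c(b^2-2ac)\\
a(b^2-2ac)&-abc&2ac^2&-bc^2\\
3abc-b^3&c(b^2-2ac)&-bc^2&2c^3\end{bmatrix}.$$

If $a\ne0$ and $\rho,\sigma$ are the roots of $a\tau^2+b\tau+c$, then the entries of $P(q)$ are $a^3(\rho^i\sigma^j+\rho^j\sigma^i)$ for $0\le i,j\le3$. Hence

$$\Lambda(q)P(q)=0\qquad\text{for all }q.\tag{3}$$

Let $q_0=(1,0,1)$. Then $v^TP(q_0)v=2(v_0-v_2)^2+2(v_1-v_3)^2$, so $P(q_0)$ is nonzero and positive semidefinite.

At the point $\eta q_0$, the solution $P$ of (3) has size $\eta^3$. The next theorem says that a solution which is semidefinite on a fixed neighborhood must be smaller.

**Theorem 1** *For $0<\eta\le1$, let $Q_\eta$ be a $C^4$ map from a fixed disc about $0$ in $\mathbb R^2$ to the positive semidefinite matrices of order 4. Suppose that the fourth derivatives are bounded uniformly in $\eta$ and that*

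$$\Lambda(\eta,\,y_1,\,\eta+y_2)\,Q_\eta(y)=0.$$

*Then $Q_\eta(0)=O(\eta^4)$ as $\eta\to0$.*

**Proof.** Let $T_\eta$ be the cubic Taylor polynomial at $0$ of $y\mapsto Q_\eta(\eta y)$. For each fixed $y\in\mathbb R^2$ we have $Q_\eta(\eta y)=T_\eta(y)+O(\eta^4)$.

If the theorem fails, then $\|T_\eta\|/\eta^4\to\infty$ along a sequence $\eta\to0$, where the norm is taken on coefficients. A subsequence of $T_\eta/\|T_\eta\|$ converges to a nonzero matrix polynomial $Q$ of degree at most 3. For every $y\in\mathbb R^2$,

$$Q(y)\succeq0,\qquad \Lambda(1,y_1,1+y_2)\,Q(y)=0.$$

Identify $v\in\mathbb R^4$ with the polynomial $\sum_jv_j\tau^j$, and write $Q[v]=v^TQ(y)v$. Given real numbers $\rho,\sigma$, take $y=(-\rho-\sigma,\ \rho\sigma-1)$. The rows of $\Lambda$ are then $\chi=(\tau-\rho)(\tau-\sigma)$ and $\tau\chi$, and both lie in the kernel of $Q(y)$. Since

$$\tau^2(\tau-\sigma)-\rho^2(\tau-\sigma)=(\tau+\rho)\chi,$$

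we get

$$Q[\tau^2(\tau-\sigma)]=\rho^4\,Q[\tau-\sigma].$$

For fixed $\sigma$, the point $y$ is affine in $\rho$. Both values of $Q$ in this identity are therefore polynomials of degree at most 3 in $\rho$. This forces $Q[\tau-\sigma]=0$, and by symmetry $Q[\tau-\rho]=0$.

As $Q(y)$ is semidefinite, its kernel contains $\tau-\rho$, $\tau-\sigma$, $\chi$ and $\tau\chi$. These span $\mathbb R^4$ when $\rho\neq\sigma$. So $Q$ vanishes on an open set, which is a contradiction. ∎

## 4 The linear matrix inequality.

Let $F_1,F_2$ be real polynomials of degree at most $N$, where $N\ge2$. Put

$$F(s)=(0,F_1(s),F_2(s)),\qquad \gamma(s)=(s,F_1(s),F_2(s)).$$

For $p=(s,y_1,y_2)\in\mathbb R^3$, define the $2\times6$ matrix

$$G(p,t,\eta)=\Big[\ \Lambda\big(\eta q_0+(0,y_1,y_2)-F(t)\big)\ \Big|\ (s-t)I_2\ \Big].\tag{4}$$

Note that $G$ is affine in $p$.

**Theorem 2** *There is a strictly feasible linear matrix inequality of order $35N$ in 980 variables whose solution set $S_F$ admits*

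- *points $x(t,\eta,w)\in S_F$, for $(t,\eta)\in[0,1]^2$ and $w\in\mathbb R^6$, and*
- *affine functions $f_{s,v}$, nonnegative on $S_F$, that depend polynomially on $(s,v)\in\mathbb R\times\mathbb R^6$,*

*such that*

$$f_{s,v}\big(x(t,\eta,w)\big)=(v-w)^TH(s,t,\eta)(v-w).\tag{5}$$

*Here $H$ is a symmetric polynomial matrix satisfying*

$$G(\gamma(s),t,\eta)\,H(s,t,\eta)=0,\tag{6}$$

*and the leading $4\times4$ block of $H(t,t,\eta)$ is $\eta^3P(q_0)$.*

**Proof.** We construct a matrix $K(s_1,s_2)$ in two copies of the variable $s$ and take its matrix of coefficients. Square brackets denote divided differences, which are polynomials. For $j=1,2$, let

$$q_j=\eta q_0+F(s_j)-F(t),\qquad z=q_1-(s_1-t)F[s_1,s_2]=q_2-(s_2-t)F[s_1,s_2].$$

Newton's interpolation formula gives $z=\eta q_0-(s_1-t)(s_2-t)F[s_1,s_2,t]$. Hence

$$P(z)=\eta^3P(q_0)+(s_1-t)(s_2-t)\,\Delta,\tag{7}$$

where $\Delta$ is a symmetric matrix of polynomials in $(s_1,s_2,t,\eta)$. It is unchanged when $s_1$ and $s_2$ are exchanged, and it has degree less than $3N$ in each of them.

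Define the $6\times4$ matrices

$$U=\begin{bmatrix}I_4\\-\Lambda(F[s_1,s_2])\end{bmatrix},\qquad
U_j=\begin{bmatrix}I_4\\-\Lambda(F[s_j,t])\end{bmatrix},\qquad
R_j=\begin{bmatrix}(s_j-t)I_4\\-\Lambda(q_j)\end{bmatrix}.$$

With $G_j=G(\gamma(s_j),t,\eta)$, the linearity of $\Lambda$ gives

$$G_jU=\Lambda(z),\qquad G_jU_j=\eta\Lambda(q_0),\qquad G_jR_j=0.\tag{8}$$

We claim that

$$UP(z)U^T=\eta^3\,U_1P(q_0)U_2^T+R_1\Delta R_2^T.\tag{9}$$

By (3) and (8), both sides are annihilated by $G_1$ on the left and by $G_2^T$ on the right. When $s_1,s_2\ne t$, the form of (4) shows that a matrix with these two properties is determined by its leading $4\times4$ block. The leading blocks agree by (7). Since both sides are polynomials, (9) follows.

Let $\kappa=\sum_{j<3N}(s_1s_2)^j$. For a constant $M$ to be chosen, put

$$K(s_1,s_2)=UP(z)U^T+M\kappa\,R_1R_2^T.\tag{10}$$

By (9), we also have

$$K(s_1,s_2)=\eta^3\,U_1P(q_0)U_2^T+R_1(\Delta+M\kappa I_4)R_2^T.\tag{11}$$

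We use (11) to prove semidefiniteness and (10) to count variables.

*Semidefiniteness.* The matrix $K$ has degree less than $5N$ in each $s_j$, and $K(s_2,s_1)=K(s_1,s_2)^T$. With $\mu(s)=(1,s,\dots,s^{5N-1})^T$, there is thus a unique symmetric coefficient matrix $\Gamma=\Gamma(t,\eta)$ of order $30N$ such that

$$K(s_1,s_2)=(I_6\otimes\mu(s_1))^T\,\Gamma\,(I_6\otimes\mu(s_2)).$$

In the same way, using the monomials of degree less than $3N$, the coefficient matrix of $\kappa I_4$ is the identity. That of $\Delta$ is symmetric and bounded for $(t,\eta)\in[0,1]^2$. Choose an integer $M$ so large that the coefficient matrix of $\Delta+M\kappa I_4$ is positive semidefinite on this square.

Each term of (11) then has the form $Y(s_1)\Sigma Y(s_2)^T$. Here $Y$ is a polynomial matrix of degree less than $5N$, and $\Sigma\succeq0$ does not depend on $s_1,s_2$. Therefore $\Gamma\succeq0$. With $\Pi_w=[\,I_6\mid -w\,]$, the matrix

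$$X(t,\eta,w)=(\Pi_w\otimes I_{5N})^T\,\Gamma(t,\eta)\,(\Pi_w\otimes I_{5N})$$

is positive semidefinite of order $35N$.

*Counting variables.* The vector $z$ and the matrices $R_j$ are affine in the four quantities $t,F_1(t),F_2(t),\eta$, with coefficients that are polynomials in $s_1,s_2$. The matrix $U$ involves none of the four. By (10), $\Gamma$ is a combination, with constant matrix coefficients, of the 35 monomials of degree at most 3 in these quantities.

There are 28 monomials of degree at most 2 in $w$. So $X$ is a combination of $35\cdot28=980$ products, one of which is the constant 1. Call the others $x_1(t,\eta,w),\dots,x_{979}(t,\eta,w)$. Then

$$X(t,\eta,w)=A_0+\sum_{j=1}^{979}x_j(t,\eta,w)A_j$$

with constant symmetric matrices $A_j$. Set $A_{980}=I$ and $x_{980}(t,\eta,w)=0$. The inequality $A(x)\succeq0$ is strictly feasible, and its solution set $S_F$ contains every $x(t,\eta,w)$.

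Finally, let $\zeta=(v,1)\otimes\mu(s)$ and $f_{s,v}(x)=\zeta^TA(x)\zeta$. Then (5) holds with $H=K(s,s)$, and (6) follows from (3) and (8). At $s_1=s_2=t$ we have $z=\eta q_0$ and the top block of $R_j$ vanishes. This gives the last assertion. ∎

## 5 Splitting the Hessian among the constraints.

Suppose that (2) is a formulation of $S_F$ in which every $C_i$ is definable. We divide $H$ into one term for each constraint.

Let $E$ be the affine hull of $\Omega$ and let $\xi_0$ be a relative interior point of $\Omega$. Put $E_i=\ell_i(E)$. Let $\mathcal P_i$ be the cone of affine functions, on the space containing $C_i$, that are nonnegative on $C_i\cap E_i$.

The sets $\{\xi\in E:\ell_i(\xi)\in C_i\}$ have $\xi_0$ as a common interior point in $E$. Under this condition, an affine function that is nonnegative on their intersection is a sum of affine functions that are nonnegative on the individual sets [10, Corollary 16.4.1]. The $i$-th summand is bounded below on a fiber of $\ell_i$, so it factors through $\ell_i$. Hence

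$$f_{s,v}=\sum_i\varphi_i(s,v)\circ\ell_i\quad\text{on }E,\qquad \varphi_i(s,v)\in\mathcal P_i.\tag{12}$$

Select the $\varphi_i$ definably. Choose an open box $I\times V\subseteq(0,1)\times\mathbb R^6$ on which they are all $C^2$, and fix $w\in V$. From now on, $(s,v)$ ranges over this box. Let $W_i$ be the linear span of the functions $\varphi_i(s,v)$.

Given $(t,\eta)\in[0,1]^2$, choose points $\xi_\nu\in\Omega$ whose projections converge to $x(t,\eta,w)$. At these points, the terms of (12) are nonnegative and their sum converges. Finitely many of the $\varphi_i(s,v)$ span $W_i$. So, along a subsequence, evaluation at $\ell_i(\xi_\nu)$ converges for each $i$ to a linear functional $\alpha_i(t,\eta)$ on $W_i$. This functional is nonnegative on $\mathcal P_i\cap W_i$, and

$$\sum_i\alpha_i(t,\eta)[\varphi_i(s,v)]=(v-w)^TH(s,t,\eta)(v-w).\tag{13}$$

Applying (13) to the same spanning functions shows that the $\alpha_i(t,\eta)$ are bounded uniformly on $[0,1]^2$.

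Define

$$B_i(s)=\tfrac12\nabla_v^2\varphi_i(s,w),\qquad H_i(s,t,\eta)=\alpha_i(t,\eta)[B_i(s)].$$

Here $B_i(s)$ is a symmetric $6\times6$ array with entries in $W_i$, and $\alpha_i$ acts entrywise. Every term in (13) is nonnegative and vanishes at $v=w$. Therefore

$$H_i\succeq0,\qquad \sum_iH_i=H,\qquad G(\gamma(s),t,\eta)\,H_i(s,t,\eta)=0.\tag{14}$$

The last equation holds because the semidefinite matrices $GH_iG^T$ sum to zero, by (6).

We say that constraint $i$ *extends at* $s_0\in I$ if there are $C^4$ matrix functions $\widehat H_\eta$, $0<\eta\le1$, on one neighborhood of $\gamma(s_0)$ in $\mathbb R^3$, with uniformly bounded fourth derivatives, such that

$$\widehat H_\eta(p)\succeq0,\qquad G(p,s_0,\eta)\,\widehat H_\eta(p)=0,\qquad \widehat H_\eta(\gamma(s_0))=H_i(s_0,s_0,\eta).\tag{15}$$

**Theorem 3** *There is no $s_0\in I$ at which all of the constraints extend.*

**Proof.** Suppose constraint $i$ extends at $s_0$. Let $Q_\eta(y)$ be the leading $4\times4$ block of $\widehat H_\eta$ at $p=\gamma(s_0)+(0,y_1,y_2)$. At this point,

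$$G(p,s_0,\eta)=[\,\Lambda(\eta,y_1,\eta+y_2)\mid0\,].$$

So Theorem 1 applies, and the leading block of $H_i(s_0,s_0,\eta)$ is $O(\eta^4)$. This cannot hold for every $i$, since these finitely many blocks sum to $\eta^3P(q_0)$. ∎

It remains to show that a simple constraint does extend. The reason is that such a constraint cannot distinguish a complicated curve $\gamma$ from the space around it.

## 6 Blocks of small order.

**Theorem 4** *Suppose that no nonzero polynomial of degree less than $\delta$ vanishes on the curve $\gamma$. If $S_F$ has a formulation of order at most $k$, then $k\ge\delta/6$.*

*In particular, for every integer $\delta\ge2$, the choice $F_1=s^\delta$, $F_2=s^{\delta^2}$ gives a strictly feasible linear matrix inequality of order $n=35\delta^2$ in 980 variables whose solution set has no formulation of order less than $\sqrt n/36$.*

**Proof.** Assume $6k<\delta$.

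*Choice of multipliers.* Let $C_i$ be a semidefinite cone. The matrix $\ell_i(\xi_0)$ is interior to $C_i\cap E_i$ relative to $E_i$, so its range contains the range of every matrix in $E_i$. Restricted to that range, the constraint is strictly feasible. By SDP duality, each member of $\mathcal P_i$ agrees on $E_i$ with

$$X\longmapsto\sum_j\beta_j^TX\beta_j+c_0,\qquad c_0\ge0,$$

for some list of at most $k$ vectors $\beta_j$. In (12) we must have $c_0=0$, because $f_{s,v}$ vanishes at $x(0,0,v)\in S_F$. We may therefore carry out Section 5 with

$$\varphi_i(s,v)(X)=\sum_j\beta_{ij}(s,v)^TX\beta_{ij}(s,v),$$

where the vectors $\beta_{ij}$ are selected definably and are $C^2$ on $I\times V$.

Fix $i$ and omit it from the notation for these vectors. Compress the matrices $\ell_i(\xi_\nu)$ orthogonally to the span of all the $\beta_j(s,v)$. The compressed matrices are semidefinite, and their quadratic forms are bounded on a basis of this span. They therefore have a limit point $Z(t,\eta)\succeq0$, and

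$$\alpha_i(t,\eta)[\varphi_i(s,v)]=\sum_j\beta_j(s,v)^TZ(t,\eta)\beta_j(s,v).$$

By (13), $Z$ is bounded uniformly on $[0,1]^2$.

*Linear equations along the curve.* The last sum vanishes at $v=w$, so $Z\beta_j(s,w)=0$. Let $J_j(s)$ be the Jacobian of $\beta_j(s,\cdot)$ at $w$. It has at most $k$ rows and 6 columns, and $H_i=\sum_jJ_j^TZJ_j$. By (14), the pair $(p,J)=(\gamma(s),J_j(s))$ satisfies

$$Z(t,\eta)\,J\,G(p,t,\eta)^T=0\qquad\text{for all }(t,\eta)\in[0,1]^2.\tag{16}$$

Each scalar equation in (16) is linear in $J$ and affine in $p$. Such equations form a finite-dimensional space. Hence (16) is equivalent to a finite system $\mathcal M(p)\operatorname{vec}J=0$, where $\mathcal M$ is affine in $p$ and has at most $6k$ columns.

*Extension.* Take a largest minor of $\mathcal M$ that is not identically zero on $\mathbb R^3$ (the constant 1 if $\mathcal M=0$). Its degree is at most $6k<\delta$, so it is nonzero at $\gamma(s_0)$ for all but finitely many $s_0\in I$. Near such a point, $\mathcal M(p)$ has constant rank, and the orthogonal projection onto its kernel is smooth in $p$.

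Let $\widehat J_j(p)$ be the image of $J_j(s_0)$ under this projection, and put

$$\widehat H_\eta(p)=\sum_j\widehat J_j(p)^TZ(s_0,\eta)\widehat J_j(p).$$

These matrices satisfy (15). Since $Z$ is bounded, their fourth derivatives are uniformly bounded on a smaller neighborhood. Thus each constraint extends at all but finitely many points of $I$, contrary to Theorem 3.

For the second assertion, substitute $\gamma(s)=(s,s^\delta,s^{\delta^2})$ into the monomials of degree less than $\delta$. The resulting powers of $s$ are distinct, by uniqueness of expansions in base $\delta$. So the hypothesis holds with $N=\delta^2$, and $\delta/6\ge\sqrt n/36$. ∎

## 7 Arbitrary libraries.

**Theorem 5** *For every library there is an $N_0$ with the following property. If $N\ge N_0$, then for almost every pair $(F_1,F_2)$ of polynomials of degree at most $N$, the set $S_F\subseteq\mathbb R^{980}$ has no formulation over the library.*

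**Proof.** Suppose $S_F$ has such a formulation, and use the notation of Section 5.

*A definable family.* Let $W_i^0$ be the span of the functions $\varphi_i(s,w)$, $s\in I$. Let $\mathcal A_i$ be the set of linear functionals on $W_i$ that are nonnegative on $\mathcal P_i\cap W_i$ and vanish on $W_i^0$. It contains every $\alpha_i(t,\eta)$.

Let $\mathcal T_i$ be the set of pairs $(p,B)$, with $p\in\mathbb R^3$ and $B$ a symmetric $6\times6$ array over $W_i$, such that

$$\alpha[B]\succeq0\qquad\text{for all }\alpha\in\mathcal A_i,\tag{17}$$

$$G(p,t,\eta)\,\alpha_i(t,\eta)[B]=0\qquad\text{for all }(t,\eta)\in[0,1]^2.\tag{18}$$

For $\alpha\in\mathcal A_i$, the function $v\mapsto\alpha[\varphi_i(s,v)]$ is nonnegative and vanishes at $w$. Its Hessian there is semidefinite. Together with (14), this shows that $(\gamma(s),B_i(s))\in\mathcal T_i$ for all $s\in I$.

Regard $B$ as an array of affine functions on $\mathbb R^{k_0}$. The equations (18) are affine in $p$ and linear in $B$, so they span a subspace of one fixed finite-dimensional space. The set $\mathcal T_i$ is given by a fixed first-order formula in this subspace, the subspaces $E_i,W_i,W_i^0$, and the library parameter of $C_i$. These data are specified by a bounded number of reals. Hence every $\mathcal T_i$ belongs to one definable family $\{\mathcal T_\theta:\theta\in\mathbb R^e\}$. This family depends only on the library, and not on $F$, $N$ or the formulation.

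*Sections.* Take a $C^4$ cell decomposition compatible with the total set of the family, ordering the coordinates as $(\theta,s,y_1,y_2,B)$. For each $\theta$ it induces a decomposition of the $p$-space $\mathbb R^3$.

If $p$ lies in an open cell, then every point $(p,B)\in\mathcal T_\theta$ lies on the graph of a $C^4$ map, defined near $p$, whose graph is contained in $\mathcal T_\theta$. To construct it, treat the coordinates of $B$ in turn. Where the cell is a graph, follow the graph. Where it is a band, keep the relative position in the band fixed. For an unbounded band, keep fixed the distance from its boundary, or the coordinate itself if there is no boundary.

Every cell of $\mathbb R^3$ that is not open lies in a plane $s=\text{const}$ or in a set

$$y_1=\psi(\theta,s)\qquad\text{or}\qquad y_2=\psi(\theta,s,y_1),\tag{19}$$

where $\psi$ comes from a finite list of definable functions.

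*Almost every curve avoids these cells.* Call $(F_1,F_2)$ *exceptional* if, for some $\theta$, the curve $\gamma$ satisfies one of the equations (19) on a nonempty bounded open interval. In that case one of the two polynomials is determined by the other, by $\theta$, by the endpoints of the interval and by the choice of $\psi$. The exceptional pairs therefore form a definable subset of $\mathbb R^{2N+2}$ of dimension at most $(N+1)+e+2$. This set has measure zero when $N\ge N_0=e+3$.

Suppose $(F_1,F_2)$ is not exceptional. A definable subset of the line that contains no interval is finite. So, for each $i$, the point $\gamma(s_0)$ lies in an open cell for all but finitely many $s_0\in I$. For such an $s_0$, let $\widehat B$ be a section of $\mathcal T_i$ through $(\gamma(s_0),B_i(s_0))$, and put

$$\widehat H_\eta(p)=\alpha_i(s_0,\eta)[\widehat B(p)].$$

Conditions (15) follow from (17) and (18). The fourth derivatives are uniformly bounded near $\gamma(s_0)$, because $\widehat B$ has entries in $W_i$ and the $\alpha_i$ are bounded there. Thus all constraints extend at some common $s_0$, contrary to Theorem 3. ∎

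## 8 Adding smooth constraints.

**Theorem 6** *For exact formulations, Theorems 4 and 5 remain true if any finite number of smooth constraints, in the sense of Section 2.3, is also allowed.*

**Proof.** We may assume that $\gamma$ lies in no plane. Indeed, Theorem 4 has content only when $\delta\ge2$, and in Theorem 5 the planar curves form a set of measure zero. The earlier proofs treat the constraints one at a time. It is therefore enough to show that a smooth constraint $h\ge0$, with index $i$, extends at every point of $I$.

Put $\omega(s,v)=\varphi_i(s,v)(\xi_0)$. This number is nonnegative, and it is zero only if $\varphi_i(s,v)$ vanishes on $E$. Before choosing $w$, shrink the box so that, for each smooth constraint, $\omega$ is either identically zero or everywhere positive. In the first case $H_i=0$, and we take $\widehat H_\eta=0$.

In the second case, fix $v\in V$. By exactness, some $\xi\in\Omega$ projects to $x(0,0,v)$. By (5) and (12), every $\varphi_i(s,v)$, $s\in I$, vanishes at $\xi$, where it attains its minimum over $C_i\cap E$. These functions are nonzero on $E$, so $h(\xi)=0$. The gradient of $h|_E$ at $\xi$ is nonzero, since $h$ is concave and is positive somewhere on $\Omega$. By the Lagrange multiplier rule, all of these functions are multiples, on $E$, of the linearization of $h$ at $\xi$. Hence

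$$\omega(s',v)\,\varphi_i(s,v)=\omega(s,v)\,\varphi_i(s',v)\quad\text{on }E,\qquad s,s'\in I.$$

Apply $\alpha_i(t,\eta)$ and compare the terms of second order at $v=w$. This gives

$$\omega(s',w)\,H_i(s,t,\eta)=\omega(s,w)\,H_i(s',t,\eta).$$

By (14), the matrix $H_i(s_0,s_0,\eta)$ is therefore annihilated by $G(\gamma(s),s_0,\eta)$ for every $s\in I$. Since $G$ is affine in $p$ and $\gamma(I)$ lies in no plane, it is annihilated by $G(p,s_0,\eta)$ for every $p$. The constant functions $\widehat H_\eta=H_i(s_0,s_0,\eta)$ satisfy (15). ∎

Remark. Exactness cannot be dropped from Theorem 6. The pivots of [16] are smooth constraints on the open set where $A(x)$ is positive definite, and that set has closure $S_F$. What the theorem rules out is a description that reaches the boundary of $S_F$ using only smooth constraints and constraints of bounded complexity.

## 9 Comparison with Other Lower Bounds.

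The arguments of [6, 1, 11] use only the pattern of zeros in a slack matrix. As Saunderson [11] showed, they apply to all cones with short chains of faces. A set in $\mathbb R^{980}$ is a slice of one cone of dimension at most 981, so no such argument can give Theorem 4. Our obstruction instead depends on the degrees of the surfaces that contain $\gamma$.

Several ingredients have earlier sources.

- The decomposition (12) is the slack factorization of Yannakakis [18] and of Gouveia, Parrilo and Thomas [8].
- The shift by $w$, which moves a zero to a point where a certificate can be differentiated, follows Scheiderer [12]; see also Fawzi [7].
- The matrix $\Lambda$ is one of those that define Schwarzenberger's vector bundles [15].
- Theorem 1 is related to the gap between symbolic and ordinary squares of ideals, which Benoist [4] used to obstruct sums of squares.
- Semidefinite kernels made from second divided differences go back to Kraus [9].

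The new steps are identity (9), which places this local obstruction inside a linear matrix inequality with a bounded number of variables, and the extension of each constraint from the curve to the surrounding space.

The results also separate the rank of solutions from the order of blocks. The dual of (1) has $m$ equality constraints, and if it has an optimal solution then it has one of rank at most $\sqrt{2m}$ [3]. For our examples this rank is at most 44, while the necessary block order is unbounded.

We have not tried to minimize the constant 980. By [13] and Theorem 4, the least number of variables for which the block order is unbounded lies between 3 and 980. We also leave open whether the growth rate $\sqrt n$ can be raised to the trivial upper bound $n$.
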